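\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathcal R}
\newcommand{\J}{\mathcal J}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Local Multilevel Preconditioners: a Short Analysis]
{A Short Analysis of Local Multilevel Preconditioners for Jump Coefficients on Bisection Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the eigenvalue estimates of Chen, Holst, Xu and Zhu for the BPX and $V$-cycle preconditioners with three-point smoothing. The setting is that of linear finite elements on shape regular bisection grids in two and three dimensions, with a diffusion coefficient that is constant on subdomains resolved by the initial grid. After discarding at most one eigenvalue per floating subdomain, the condition number is $O(L^2)$, where $L$ is the largest generation of an element. The full condition number is $O(L^2)$ in two dimensions and $O(2^{L/3})$ in three. These bounds do not depend on the values of the coefficient. The proof attaches one number to each hat function of the grid hierarchy and telescopes the partition of unity. It uses no Scott--Zhang operator, no comparison with uniform grids and no earlier multilevel estimate.
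\end{abstract}

\maketitle

\section{Introduction}

This article gives an elementary analysis of local multilevel preconditioners for the model problem
\begin{equation}\label{eq:model}
-\nabla\cdot(a\nabla u)=f \ \text{ in }\Omega,\qquad
u=g_D \ \text{ on }\Gamma_D,\qquad
a\,\partial_n u=g_N \ \text{ on }\Gamma_N .
\end{equation}
Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a polygonal or polyhedral domain. It is divided into connected open subdomains $\Omega_1,\dots,\Omega_M$, and $a$ equals an arbitrary positive constant on each of them. An initial triangulation $\T_0$ resolves the subdomains and the nonempty Dirichlet boundary $\Gamma_D$.

Large jumps of $a$ can spoil the condition number of multilevel methods, particularly in three dimensions \cite{Os}. For uniform refinement, Xu and Zhu \cite{XuZhu} showed that only a fixed number of eigenvalues are badly affected. Their argument rests on the weighted $L^2$ projection of Bramble and Xu \cite{BX}, as does the later analysis in \cite{KXZ}. On adaptive grids, linear cost requires that smoothing be confined to new vertices and some of their neighbors. Uniform convergence of such local methods is proved in \cite{WC,XCN,CNX,HWZ}, and \cite{HMP} surveys recent work. These results do not cover arbitrary jumps.

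Chen, Holst, Xu and Zhu \cite{CHXZ} treated jumps and local refinement together, and H.~Chen, X.~Xu and Zheng \cite{CXZ} obtained related quasi-uniform spectral bounds. The preconditioners $B$ of \cite{CHXZ} smooth once on the finest grid, on three vertices for each bisection, and solve exactly on $\T_0$. Their main result is that, on shape regular bisection grids of largest generation $L$,
\begin{equation}\label{eq:main}
\kappa(BA)\lesssim c_d(L),\qquad \kappa_{m_0}(BA)\lesssim L^2 .
\end{equation}
Here $A$ is the discrete operator, $m_0$ is the number of floating subdomains, and $\kappa_{m_0}$ disregards the $m_0$ smallest eigenvalues. The result holds for BPX with Jacobi-type smoothers and for the $V$-cycle with exact local solvers, with $c_2(L)=L^2$ and $c_3(L)=2^L$. Its proof glues Scott--Zhang operators across the subdomains and modifies their averaging simplices recursively after each bisection. It also imports discrete Sobolev inequalities \cite{BX}, the hierarchical basis estimate, the strengthened Cauchy--Schwarz inequality on bisection grids \cite{XCN,CNX}, and the X--Z identity \cite{XuZik}.

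We prove \eqref{eq:main} for both preconditioners, starting from textbook inequalities. Throughout we take
\begin{equation}\label{eq:cd}
c_2(L)=L^2,\qquad c_3(L)=2^{L/3}.
\end{equation}
The second value is comparable to the reciprocal of the smallest mesh size. This is the usual order for hierarchical bases, and it implies the bound $2^L$.

The simplification comes from indexing the argument by hat functions instead of by grids. Assign an \emph{arbitrary} number $c_\phi$ to each hat function $\phi$ that occurs during the refinement, with $c_\phi=0$ at Dirichlet vertices. On every grid,
\[
v-\sum_\phi c_\phi\,\phi=\sum_\phi (v-c_\phi)\,\phi .
\]
A bisection deletes two terms of these sums and inserts three. The increment of $\sum c_\phi\phi$ therefore lies in the three-point space, and it is a signed sum of five functions $(v-c_\phi)\phi$. No projection or stability property is needed, and the numbers $c_\phi$ need not be related to one another. It remains only to approximate $v$ by a constant on one vertex patch at a time. Two choices of $c_\phi$ give the two bounds in \eqref{eq:main}. The logarithmic and singular factors on the patches all come from one integration along rays.

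Several ingredients are borrowed. Blending local approximations by hat functions goes back to Cl\'ement \cite{Cl}, and the identity above underlies the partition of unity method \cite{MB}. Averaging operators that are not projections appear in multilevel theory in \cite{BPV} and, with weighted Poincar\'e inequalities, in \cite{SVZ}. Averaging on interfaces and taking the value zero on their boundaries follows \cite{BX,CHXZ}, and the use of the minimax principle follows \cite{XuZhu}. Lemma~\ref{lm:ray} is a Hardy-type estimate in the spirit of \cite{Ys,BX}, and counting arguments like Lemma~\ref{lm:overlap} occur in \cite{WC}. Lemma~\ref{lm:scs} is proved by the classical strip argument \cite{Ys,Xu}. The passage from the additive to the multiplicative method is also standard \cite{Xu,GO}. Our contribution is the reduction in Lemma~\ref{lm:tel} and the proof that results from it.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:loc} contains the local estimates, Section~\ref{sec:dec} the space decomposition, and Section~\ref{sec:prec} the main theorems.

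We write $x\lesssim y$ for $x\le Cy$, and $x\eqsim y$ if also $y\lesssim x$. Constants may depend on $\T_0$, the subdomains, $\Gamma_D$, shape regularity and the constants in the smoother assumption \eqref{eq:smoother}. They never depend on the values of $a$ or on the number of bisections.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Problem}
The $L^2(G)$ norm, $H^1(G)$ seminorm and $H^1(G)$ norm are denoted by $\|\cdot\|_{0,G}$, $|\cdot|_{1,G}$ and $\|\cdot\|_{1,G}$. An additional subscript $a$ means that the integrals carry the weight $a$, and $G$ is omitted when $G=\Omega$. Put $A(u,v)=\int_\Omega a\nabla u\cdot\nabla v$, so that the energy norm is $\|v\|_A=|v|_{1,a}$.

Let $H^1_D$ consist of the $H^1(\Omega)$ functions that vanish on $\Gamma_D$, and let $\V\subset H^1_D$ be the linear finite element space on the finest grid. The discretization of \eqref{eq:model} is an equation $Au=b$ in $\V$, where $(Au,v)_{0,a}=A(u,v)$.

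A subdomain is \emph{floating} if its boundary meets $\Gamma_D$ in a set of surface measure zero. Let $m_0$ be the number of floating subdomains, and let $\widetilde\V$ consist of those $v\in\V$ with mean zero on each of them. This subspace has codimension at most $m_0$. The Poincar\'e--Friedrichs inequality on each subdomain gives
\begin{equation}\label{eq:PF}
\|v\|_{1,a}\lesssim |v|_{1,a}\qquad (v\in\widetilde\V).
\end{equation}

\subsection{Preconditioned Conjugate Gradient Method}
Let $B$ be symmetric positive definite (SPD) for $(\cdot,\cdot)_{0,a}$, and let $\lambda_1\le\lambda_2\le\dots\le\lambda_{\max}$ be the eigenvalues of $BA$. For $0\le m<\dim\V$, set $\kappa_m(BA)=\lambda_{\max}/\lambda_{m+1}$, and write $\kappa=\kappa_0$. We assume $\dim\V>m_0$, so that $\kappa_{m_0}$ is defined. By the minimax principle,
\begin{equation}\label{eq:minimax}
\lambda_{\max}=\max_{0\ne v\in\V}\frac{|v|_{1,a}^2}{(B^{-1}v,v)_{0,a}},\qquad
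\lambda_{m+1}\ge\min_{0\ne v\in S}\frac{|v|_{1,a}^2}{(B^{-1}v,v)_{0,a}}
\end{equation}
for every subspace $S\subset\V$ of codimension at most $m$. For $k\ge m$, the preconditioned conjugate gradient (PCG) iterates $u^k$ satisfy \cite{Ax}
\begin{equation}\label{eq:pcg}
\|u-u^k\|_A\le 2\,(\kappa(BA)-1)^m
\left(\frac{\sqrt{\kappa_m(BA)}-1}{\sqrt{\kappa_m(BA)}+1}\right)^{k-m}\|u-u^0\|_A .
\end{equation}

\section{Local Approximation by Constants}\label{sec:loc}

\subsection{Notation on Triangulations}
Elements are closed simplices, $h_\tau$ is the diameter of $\tau$, and a \emph{facet} is a $(d-1)$-dimensional subsimplex. The elements of $\T_0$ are called \emph{coarse}. They have diameter $\eqsim1$, the coefficient is constant on each of them, and $\Gamma_D$ is a union of their facets. The \emph{wirebasket} $W$ is the union of the $(d-2)$-dimensional subsimplices of $\T_0$.

For a vertex $p$ of a grid, the \emph{ring} $\R_p$ is the set of elements containing $p$. Their union is $\omega_p$, of diameter $h_p$. All grids are conforming refinements of $\T_0$ and are uniformly shape regular. As in \cite{CHXZ}, we use this with its usual consequences: $\#\R_p\lesssim1$, and $h_\tau\eqsim h_p$ for $\tau\in\R_p$.

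Two scaling facts are used on a shape regular simplex $\tau$. If $\bar v_G$ is the mean of $v\in H^1(\tau)$ over $G$, where $G$ is $\tau$ or a facet of $\tau$, then
\begin{equation}\label{eq:poincare}
\|v-\bar v_G\|_{0,\tau}\lesssim h_\tau|v|_{1,\tau}.
\end{equation}
If $v$ is affine on $\tau$, then
\begin{equation}\label{eq:affine}
\|v\|_{0,\tau}^2\eqsim h_\tau^d\sum_{q\text{ vertex of }\tau}v(q)^2 .
\end{equation}

\subsection{A Technical Lemma}
Put $\ell_2(t)=\log(2+t)$ and $\ell_3(t)=1$.

\begin{lemma}\label{lm:ray}
Let $\tau$ be a shape regular simplex and $\sigma$ a subsimplex of codimension $n\in\{2,d\}$. For $\delta>0$, let $\tau_{\sigma,\delta}=\{x\in\tau:\dist(x,\sigma)\le\delta\}$. Then every $w\in H^1(\tau)$ satisfies
\[
\|w\|_{0,\tau_{\sigma,\delta}}^2\lesssim
\delta^2\,\ell_n(h_\tau/\delta)\,\big(|w|_{1,\tau}^2+h_\tau^{-2}\|w\|_{0,\tau}^2\big).
\]
\end{lemma}

\begin{proof}
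Scale so that $h_\tau=1$. Only $\delta<1$ needs proof. Extend $w$ to $\mathbb R^d$ with $|w|_{1,\mathbb R^d}\lesssim\|w\|_{1,\tau}$ and with support at distance less than $1$ from $\tau$. By density we may take $w$ smooth. Choose orthogonal coordinates $(y,z)\in\mathbb R^n\times\mathbb R^{d-n}$ with $\sigma\subset\{y=0\}$, so that $w=0$ for $|y|\ge2$. For $|\theta|=1$ and $0<r<\delta$, integration along the ray and the Cauchy--Schwarz inequality give
\[
w(r\theta,z)^2\le\int_r^2 s^{1-n}\,ds\ \int_0^\infty|\nabla w(s\theta,z)|^2s^{n-1}\,ds .
\]
Multiply by $r^{n-1}$ and integrate in $r$, $\theta$ and $z$:
\[
\int_{|y|\le\delta}w^2\le |w|_{1,\mathbb R^d}^2\int_0^\delta r^{n-1}\int_r^2s^{1-n}\,ds\,dr .
\]
The double integral equals $\frac{\delta^2}{2}\log\frac2\delta+\frac{\delta^2}{4}$ for $n=2$ and is at most $\frac{\delta^2}{2}$ for $n=3$.
\end{proof}

\subsection{Two Choices of the Constant}
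Away from the wirebasket, the mean over a facet approximates $v$ independently of the jumps.

\begin{lemma}\label{lm:facet}
Let $v\in H^1_D$ and let $p\notin W$ be a vertex of a grid $\T$. There is a number $c$, equal to zero if $p\in\Gamma_D$, such that
\[
\|v-c\|_{0,a,\omega_p}\lesssim h_p\,|v|_{1,a,\omega_p}.
\]
\end{lemma}

\begin{proof}
The point $p$ is interior either to a coarse element or to a coarse facet. Choose a facet $F\ni p$ of $\T$ inside that element or that facet, and put $c=\bar v_F$. Then $F$ lies in every coarse element that contains $p$. If $p\in\Gamma_D$, then $F\subset\Gamma_D$ and $c=0$.

Fix a coarse element $K\ni p$. Its intersection with a small ball about $p$ is convex. Hence any two elements of $\R_p$ inside $K$ are joined by a chain of such elements in which neighbors share a facet. By \eqref{eq:poincare}, the means of $v$ over two facets of one element $\tau$ differ by $\lesssim h_p^{1-d/2}|v|_{1,\tau}$. Summing along chains that start at $F$, which have bounded length, and using \eqref{eq:poincare} on the last element, we obtain
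\[
\|v-c\|_{0,\omega_p\cap K}^2\lesssim h_p^2\,|v|_{1,\omega_p\cap K}^2 .
\]
Multiply by $a|_K$ and sum over $K$.
\end{proof}

The nodal value can be used at every vertex, at a price.

\begin{lemma}\label{lm:nodal}
Let $\tau'\subset\tau$ be shape regular simplices with a common vertex $p$, and put $t=h_\tau/h_{\tau'}$. If $v\in H^1(\tau)$ is affine on $\tau'$, then
\[
\|v-v(p)\|_{0,\tau}^2\lesssim t^{d-2}\ell_d(t)\,h_\tau^2\,|v|_{1,\tau}^2 .
\]
\end{lemma}

\begin{proof}
Let $w=v-\bar v_\tau$ and $\delta=h_{\tau'}$. Apply \eqref{eq:affine} on $\tau'$, then Lemma~\ref{lm:ray} with $\sigma=\{p\}$, and then \eqref{eq:poincare}:
\[
w(p)^2\lesssim\delta^{-d}\|w\|_{0,\tau'}^2\lesssim\delta^{2-d}\ell_d(t)\,|v|_{1,\tau}^2 .
\]
Now use $\|v-v(p)\|_{0,\tau}^2\lesssim\|w\|_{0,\tau}^2+h_\tau^d\,w(p)^2$, \eqref{eq:poincare} and $t\ge1$.
\end{proof}

\section{Bisection Grids and Space Decomposition}\label{sec:dec}

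\subsection{Bisections and Hat Functions}
Let $\T_0,\T_1,\dots,\T_N$, $N\ge1$, be uniformly shape regular grids. The grid $\T_i$ arises from $\T_{i-1}$ by choosing an edge, with end points $q_i,q_i'$, and bisecting at its midpoint $p_i$ every element that contains it. The sequences of compatible bisections in \cite{CHXZ} are of this form. The labeling condition imposed there ensures that every conforming bisection grid is reached by such a sequence \cite{XCN}. The sequence is part of the definition of the preconditioners, and we make no further use of the labeling.

Let $\phi_{i,p}$ be the hat function of $\T_i$ at the vertex $p$. Let $\Phi_i$ be the set of all of them, Dirichlet vertices included, so that $\sum_{\phi\in\Phi_i}\phi=1$. Comparing nodal values shows that
\[
\phi_{i-1,q}=\phi_{i,q}+\tfrac12\phi_{i,p_i}\quad\text{for }q\in\{q_i,q_i'\},
\qquad \phi_{i-1,q}=\phi_{i,q}\quad\text{otherwise}.
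\]
Thus step $i$ removes two hat functions and creates three. The hat function at a given vertex can only decrease with $i$, so a removed function never returns. Put $\Phi=\Phi_0\cup\dots\cup\Phi_N$, where a function that belongs to several grids is counted once. \emph{Each $\phi\in\Phi$ is created at most once and removed at most once.}

\subsection{Generations and Finite Overlap}
The generation of an element is the number of bisections separating it from its coarse ancestor. Let $L\ge1$ be the largest generation in $\T_N$, and put $\gamma=2^{-1/d}$. Bisection halves volume, so an element of generation $k$ has diameter $\eqsim\gamma^k$. Distinct elements of the same generation have disjoint interiors, even if they come from different grids.

For $\phi\in\Phi$, let $p_\phi$ be its vertex, $\omega_\phi$ its support and $h_\phi$ the diameter of $\omega_\phi$. Let $\R_\phi$ be the ring of $p_\phi$ in the first grid to which $\phi$ belongs, and let $g_\phi$ be the largest generation in $\R_\phi$. Then $0\le g_\phi\le L$ and $h_\phi\eqsim\gamma^{g_\phi}$.

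\begin{lemma}\label{lm:overlap}
For each $k$, every point lies in a bounded number of the supports $\omega_\phi$ with $g_\phi=k$.
\end{lemma}

\begin{proof}
If $x\in\omega_\phi$ and $g_\phi=k$, the elements of $\R_\phi$ have generation $k+O(1)$ and lie in a ball of radius $C\gamma^k$ about $x$. Comparing volumes in each of these generations shows that only boundedly many elements qualify. The function $\phi$ is determined by a subset of them and one of its vertices.
\end{proof}

In particular,
\begin{equation}\label{eq:sum}
\sum_{\phi\in\Phi}|v|_{1,a,\omega_\phi}^2\lesssim L\,|v|_{1,a}^2 .
\end{equation}

\subsection{Stable Space Decomposition}
Let $\Lambda$ be the set of vertices of $\T_N$ outside $\Gamma_D$. The subspaces of \cite{CHXZ} are
\[
\V_0=H^1_D\cap\operatorname{span}\Phi_0,\qquad
\V_i=H^1_D\cap\operatorname{span}(\Phi_i\setminus\Phi_{i-1}),\qquad
\V_p=\operatorname{span}\{\phi_{N,p}\},
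\]
for $1\le i\le N$ and $p\in\Lambda$. With the index set $\J=\{0,\dots,N\}\cup\Lambda$, define
\[
\tn{v}^2=\min\Big\{\sum_{j\in\J}|v_j|_{1,a}^2:\ v=\sum_{j\in\J}v_j,\ v_j\in\V_j\Big\}.
\]
The next lemma is the main step.

\begin{lemma}\label{lm:tel}
Let $v\in\V$, and let $(c_\phi)_{\phi\in\Phi}$ be any numbers with $c_\phi=0$ whenever $p_\phi\in\Gamma_D$. Then
\begin{equation}\label{eq:tel}
\tn{v}^2\lesssim L\,|v|_{1,a}^2+\sum_{\phi\in\Phi}h_\phi^{-2}\|v-c_\phi\|_{0,a,\omega_\phi}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $s_i=\sum_{\phi\in\Phi_i}c_\phi\phi\in H^1_D$ and $r_\phi=(v-c_\phi)\phi$, so that $v-s_i=\sum_{\phi\in\Phi_i}r_\phi$. We split $v$ into
\[
v_0=s_0,\qquad v_i=s_i-s_{i-1},\qquad
v_p=\big(v(p)-c_{\phi_{N,p}}\big)\phi_{N,p},
\]
where the $v_p$, $p\in\Lambda$, sum to $v-s_N$. The two functions removed at step $i$ are combinations of the three created, so $v_i\in\V_i$. Moreover,
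\[
v_0=v-\sum_{\phi\in\Phi_0}r_\phi,\qquad
v_i=\sum_{\phi\in\Phi_{i-1}\setminus\Phi_i}r_\phi-\sum_{\phi\in\Phi_i\setminus\Phi_{i-1}}r_\phi .
\]
In the first sum at most $d+1$ terms are nonzero on each coarse element. The formula for $v_i$ has five terms, and each $\phi$ occurs for at most two values of $i$. Hence
\[
\sum_{i=0}^N|v_i|_{1,a}^2\lesssim|v|_{1,a}^2+\sum_{\phi\in\Phi}|r_\phi|_{1,a}^2 .
\]
The product rule gives $|r_\phi|_{1,a}\lesssim|v|_{1,a,\omega_\phi}+h_\phi^{-1}\|v-c_\phi\|_{0,a,\omega_\phi}$. For $\phi=\phi_{N,p}$, applying \eqref{eq:affine} to $v-c_\phi$ on each element of $\T_N$ in $\omega_\phi$ gives $|v_p|_{1,a}\lesssim h_\phi^{-1}\|v-c_\phi\|_{0,a,\omega_\phi}$. Summing and using \eqref{eq:sum} proves \eqref{eq:tel}.
\end{proof}

\begin{theorem}[Stable Decomposition]\label{th:stable}
With $c_d(L)$ as in \eqref{eq:cd},
\begin{enumerate}
\item[(i)] $\tn{v}^2\lesssim c_d(L)\,|v|_{1,a}^2$ for all $v\in\V$;
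\item[(ii)] $\tn{v}^2\lesssim L^2\,|v|_{1,a}^2$ for all $v\in\widetilde\V$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to bound the sum in \eqref{eq:tel} for suitable $c_\phi$.

(i) Take $c_\phi=v(p_\phi)$. Each $\tau\in\R_\phi$ contains an element $\tau'\in\T_N$ with vertex $p_\phi$, and $h_\tau/h_{\tau'}\lesssim\gamma^{g_\phi-L}$. By Lemmas~\ref{lm:nodal} and \ref{lm:overlap}, the terms with $g_\phi=k$ contribute $\lesssim L\,|v|_{1,a}^2$ if $d=2$, and $\lesssim2^{(L-k)/3}|v|_{1,a}^2$ if $d=3$. Sum over $0\le k\le L$.

(ii) If $p_\phi\notin W$, take $c_\phi$ from Lemma~\ref{lm:facet}. By \eqref{eq:sum}, these terms contribute $\lesssim L\,|v|_{1,a}^2$.

If $p_\phi\in W$, take $c_\phi=0$. Fix a generation $k$ and a coarse element $K$. Suppose that $g_\phi=k$ and that $\omega_\phi\cap K$ has positive measure. Then $p_\phi\in W\cap K$, so $p_\phi$ lies on a $(d-2)$-dimensional subsimplex $\sigma$ of $K$. Therefore $\omega_\phi\cap K\subset K_{\sigma,\delta}$ with $\delta=C\gamma^k$. Lemma~\ref{lm:overlap} and Lemma~\ref{lm:ray} with $n=2$ yield
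\[
\sum_{g_\phi=k,\ p_\phi\in W}h_\phi^{-2}\|v\|_{0,\omega_\phi\cap K}^2
\lesssim\delta^{-2}\sum_{\sigma}\|v\|_{0,K_{\sigma,\delta}}^2
\lesssim(k+1)\,\|v\|_{1,K}^2 .
\]
Multiply by $a|_K$ and sum over $K$ and $k$. The total is $\lesssim L^2\|v\|_{1,a}^2$, and \eqref{eq:PF} finishes the proof.
\end{proof}

\subsection{Strengthened Cauchy--Schwarz Inequality}

\begin{lemma}\label{lm:scs}
For all $u_j,w_j\in\V_j$, $j\in\J$,
\[
\sum_{i,j\in\J}|A(u_i,w_j)|\lesssim
\Big(\sum_{i\in\J}|u_i|_{1,a}^2\Big)^{1/2}\Big(\sum_{j\in\J}|w_j|_{1,a}^2\Big)^{1/2}.
\]
In particular, $|v|_{1,a}\lesssim\tn{v}$ for all $v\in\V$.
\end{lemma}

\begin{proof}
The space $\V_j$ is defined by the hat functions in $\Phi_0$, in $\Phi_i\setminus\Phi_{i-1}$, or in $\{\phi_{N,p}\}$. Let $\widetilde\R_j$ be the union of their rings $\R_\phi$. It consists of elements of a single grid, on which the members of $\V_j$ are affine. Let $\widetilde\omega_j$ be the union of these elements and $g_j$ their largest generation. Both $\widetilde\omega_j$ and its elements have diameter $\eqsim\gamma^{g_j}$. Each hat function is used for at most two indices $j$, and then $g_\phi=g_j+O(1)$. By Lemma~\ref{lm:overlap}, the sets $\widetilde\omega_j$ of any one generation therefore have bounded overlap.

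Let $g_i=k\le l=g_j$ and $\tau\in\widetilde\R_i$. On $\tau$ the vector $a\nabla u_i$ is constant. If $\widetilde\omega_j$ misses $\partial\tau$, then $\int_\tau\nabla w_j=0$ by the divergence theorem. Otherwise $\widetilde\omega_j$ lies within distance $C\gamma^l$ of $\partial\tau$. Hence
\[
|A(u_i,w_j)|\le\int_{S_{i,l}}a\,|\nabla u_i|\,|\nabla w_j|,\qquad
S_{i,l}=\bigcup_{\tau\in\widetilde\R_i}\{x\in\tau:\dist(x,\partial\tau)\le C\gamma^l\}.
\]
The set $S_{i,l}$ occupies a fraction $\lesssim\gamma^{l-k}$ of each $\tau\in\widetilde\R_i$, so $|u_i|_{1,a,S_{i,l}}^2\lesssim\gamma^{l-k}|u_i|_{1,a}^2$. By the Cauchy--Schwarz inequality and bounded overlap,
\begin{align*}
\sum_{g_i=k}\sum_{g_j=l}|A(u_i,w_j)|
&\le\Big\|\sum_{g_i=k}\mathbf 1_{S_{i,l}}|\nabla u_i|\Big\|_{0,a}\Big\|\sum_{g_j=l}|\nabla w_j|\Big\|_{0,a}\\
&\lesssim\gamma^{|l-k|/2}\Big(\sum_{g_i=k}|u_i|_{1,a}^2\Big)^{1/2}\Big(\sum_{g_j=l}|w_j|_{1,a}^2\Big)^{1/2}.
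\end{align*}
By symmetry the last bound also holds for $k>l$. The symmetric matrix $(\gamma^{|l-k|/2})$ has bounded row sums, hence bounded spectral norm, so we may sum over $k$ and $l$. For the final assertion, take $u_j=w_j=v_j$ in a minimizing decomposition of $v$.
\end{proof}

\section{Multilevel Preconditioners}\label{sec:prec}

For each preconditioner we shall verify that
\begin{equation}\label{eq:key}
|v|_{1,a}^2\lesssim(B^{-1}v,v)_{0,a}\lesssim\tn{v}^2\qquad(v\in\V).
\end{equation}
This suffices. Indeed, \eqref{eq:key}, Theorem~\ref{th:stable} and \eqref{eq:minimax}, with $S=\V$ and $S=\widetilde\V$, give
\begin{equation}\label{eq:eig}
\lambda_{\max}\lesssim1,\qquad\lambda_1^{-1}\lesssim c_d(L),\qquad\lambda_{m_0+1}^{-1}\lesssim L^2 .
\end{equation}

\subsection{BPX (Additive) Preconditioner}
Put $\V_{N+1}=\V$, and let $Q_i$ be the $(\cdot,\cdot)_{0,a}$-orthogonal projection onto $\V_i$. Let $R_0$ be the exact solver on $\V_0$. As in \cite{CHXZ}, the other smoothers $R_i:\V_i\to\V_i$ are SPD and satisfy
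\begin{equation}\label{eq:smoother}
(R_i^{-1}u,u)_{0,a}\eqsim\|h_i^{-1}u\|_{0,a}^2\qquad(u\in\V_i,\ 1\le i\le N+1).
\end{equation}
Here $h_i$ is the diameter of the support of $\phi_{i,p_i}$ for $i\le N$, and $h_{N+1}$ is the elementwise mesh size of $\T_N$. The preconditioner is $B=\sum_{i=0}^{N+1}R_iQ_i$.

\begin{theorem}\label{th:bpx}
For the grids of Section~\ref{sec:dec} and smoothers satisfying \eqref{eq:smoother}, there are constants $C_0,C_1\ge1$, independent of $N$, $L$ and the values of $a$, such that
\begin{equation}\label{eq:kappa}
\kappa(BA)\le C_1c_d(L),\qquad\kappa_{m_0}(BA)\le C_0L^2 .
\end{equation}
For $k\ge m_0$, the PCG iterates satisfy
\begin{equation}\label{eq:rate}
\|u-u^k\|_A\le2\,\big(C_1c_d(L)-1\big)^{m_0}\left(\frac{C_0L-1}{C_0L+1}\right)^{k-m_0}\|u-u^0\|_A .
\end{equation}
\end{theorem}

\begin{proof}
We recall the usual formula for $B^{-1}$. Let $f=B^{-1}v$ and $v=\sum_{i=0}^{N+1}v_i$ with $v_i\in\V_i$. Then
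\[
(f,v)_{0,a}=\sum_i(Q_if,v_i)_{0,a}\le(f,v)_{0,a}^{1/2}\Big(\sum_i(R_i^{-1}v_i,v_i)_{0,a}\Big)^{1/2},
\]
with equality for $v_i=R_iQ_if$. Thus $(B^{-1}v,v)_{0,a}$ is the minimum of $\sum_i(R_i^{-1}v_i,v_i)_{0,a}$ over such decompositions.

Let $1\le i\le N$. No element of $\T_i$ contains both $q_i$ and $q_i'$, so $v_i\in\V_i$ vanishes at some vertex of every element of $\T_i$. Scaling on each element gives $\|h_i^{-1}v_i\|_{0,a}\eqsim|v_i|_{1,a}$. On the finest grid, \eqref{eq:affine} gives
\[
\|h_{N+1}^{-1}v_{N+1}\|_{0,a}^2\eqsim\sum_{p\in\Lambda}|v_{N+1}(p)\,\phi_{N,p}|_{1,a}^2 .
\]
Hence $(B^{-1}v,v)_{0,a}\eqsim\tn{v}^2$, and \eqref{eq:key} follows from Lemma~\ref{lm:scs}. Now \eqref{eq:eig} gives \eqref{eq:kappa}, and \eqref{eq:pcg} gives \eqref{eq:rate}.
\end{proof}

\subsection{Multigrid (Multiplicative) Preconditioner}
The $V$-cycle of \cite{CHXZ} performs a Gauss--Seidel sweep on $\T_N$ and exact corrections in $\V_N,\dots,\V_1,\V_0$, and then repeats these steps in reverse order. Renumber the spaces $\V_j$, $j\in\J$, as $\mathcal U_1,\dots,\mathcal U_J$ in the order in which they are first visited. If $P_j$ is the $A$-orthogonal projection onto $\mathcal U_j$ and $*$ denotes the $A$-adjoint, then
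\[
I-BA=E^*E,\qquad E=(I-P_J)\cdots(I-P_1).
\]

\begin{theorem}\label{th:mg}
For the grids of Section~\ref{sec:dec}, the $V$-cycle preconditioner $B$ is SPD and satisfies \eqref{eq:kappa} and \eqref{eq:rate}, with constants independent of $N$, $L$ and the values of $a$.
\end{theorem}

\begin{proof}
For $u\in\V$, define the successive corrections $u_j=P_j\big(u-\sum_{i<j}u_i\big)$. Then $u-\sum_{i\le j}u_i$ is $A$-orthogonal to $\mathcal U_j$, and $Eu=u-\sum_ju_j$. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
A(BAu,u)=|u|_{1,a}^2-|Eu|_{1,a}^2=\sum_j|u_j|_{1,a}^2 .
\end{equation}
Let $v=\sum_jv_j$, $v_j\in\mathcal U_j$, attain the minimum in $\tn{v}$. The same orthogonality, Lemma~\ref{lm:scs} and \eqref{eq:pyth} give
\[
A(u,v)=\sum_j\sum_{i\le j}A(u_i,v_j)\lesssim A(BAu,u)^{1/2}\,\tn{v}.
\]
Taking $v=u$ shows that the $A$-symmetric operator $BA$ is positive definite, so $B$ is SPD. Now take $u=(BA)^{-1}v$. Then $A(u,v)=A(BAu,u)=(B^{-1}v,v)_{0,a}$, and we obtain the right inequality in \eqref{eq:key}. The left one holds because $\lambda_{\max}\le1$ by \eqref{eq:pyth}. We conclude from \eqref{eq:eig} and \eqref{eq:pcg} as before.
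\end{proof}

Since $\|I-BA\|_A=1-\lambda_1$, the estimate of \cite{CHXZ} for the stationary iteration follows as well.

\begin{corollary}
The $V$-cycle of Theorem~\ref{th:mg} satisfies $\|I-BA\|_A\le1-\dfrac1{C\,c_d(L)}$.
\end{corollary}

\section{Conclusion}
On shape regular bisection grids whose initial grid resolves the coefficient, the three-point decomposition is controlled by how well constants approximate a function on the supports of the hat functions. Nodal values give the bound for the condition number. Facet means, with zero on the wirebasket, give the bound for the effective condition number. Together with the strip argument, this proves the BPX and $V$-cycle theorems of \cite{CHXZ}.

\begin{thebibliography}{99}

\bibitem{Ax} O.~Axelsson, Iteration number for the conjugate gradient method, \emph{Math. Comput. Simulation} 61 (2003), 421--435.

\bibitem{BPV} J.~H. Bramble, J.~E. Pasciak and P.~S. Vassilevski, Computational scales of Sobolev norms with application to preconditioning, \emph{Math. Comp.} 69 (2000), 463--480.

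\bibitem{BX} J.~H. Bramble and J.~Xu, Some estimates for a weighted $L^2$ projection, \emph{Math. Comp.} 56 (1991), 463--476.

\bibitem{CXZ} H.~Chen, X.~Xu and W.~Zheng, Local multilevel methods for second-order elliptic problems with highly discontinuous coefficients, \emph{J. Comput. Math.} 30 (2012), 223--248.

\bibitem{CHXZ} L.~Chen, M.~Holst, J.~Xu and Y.~Zhu, Local multilevel preconditioners for elliptic equations with jump coefficients on bisection grids, \emph{Comput. Vis. Sci.} 15 (2012), 271--289. We refer to the version arXiv:1006.3277.

\bibitem{CNX} L.~Chen, R.~H. Nochetto and J.~Xu, Optimal multilevel methods for graded bisection grids, \emph{Numer. Math.} 120 (2012), 1--34.

\bibitem{Cl} Ph.~Cl\'ement, Approximation by finite element functions using local regularization, \emph{RAIRO Anal. Num\'er.} 9 (1975), 77--84.

\bibitem{GO} M.~Griebel and P.~Oswald, On the abstract theory of additive and multiplicative Schwarz algorithms, \emph{Numer. Math.} 70 (1995), 163--180.

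\bibitem{HMP} P.~Hilbert, A.~Mira\c{c}i and D.~Praetorius, Generalized preconditioned conjugate gradients for adaptive FEM with optimal complexity, arXiv:2601.14911 (2026).

\bibitem{HWZ} R.~Hiptmair, H.~Wu and W.~Zheng, Uniform convergence of adaptive multigrid methods for elliptic problems and Maxwell's equations, \emph{Numer. Math. Theory Methods Appl.} 5 (2012), 297--332.

\bibitem{KXZ} T.~V. Kolev, J.~Xu and Y.~Zhu, Multilevel preconditioners for reaction-diffusion problems with discontinuous coefficients, arXiv:1411.7092 (2014).

\bibitem{MB} J.~M. Melenk and I.~Babu\v{s}ka, The partition of unity finite element method: basic theory and applications, \emph{Comput. Methods Appl. Mech. Engrg.} 139 (1996), 289--314.

\bibitem{Os} P.~Oswald, On the robustness of the BPX-preconditioner with respect to jumps in the coefficients, \emph{Math. Comp.} 68 (1999), 633--650.

\bibitem{SVZ} R.~Scheichl, P.~S. Vassilevski and L.~T. Zikatanov, Multilevel methods for elliptic problems with highly varying coefficients on nonaligned coarse grids, \emph{SIAM J. Numer. Anal.} 50 (2012), 1675--1694.

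\bibitem{WC} H.~Wu and Z.~Chen, Uniform convergence of multigrid V-cycle on adaptively refined finite element meshes for second order elliptic problems, \emph{Sci. China Ser. A} 49 (2006), 1405--1429.

\bibitem{Xu} J.~Xu, Iterative methods by space decomposition and subspace correction, \emph{SIAM Rev.} 34 (1992), 581--613.

\bibitem{XCN} J.~Xu, L.~Chen and R.~H. Nochetto, Optimal multilevel methods for $H(\mathrm{grad})$, $H(\mathrm{curl})$, and $H(\mathrm{div})$ systems on graded and unstructured grids, in \emph{Multiscale, Nonlinear and Adaptive Approximation}, Springer, 2009, 599--659.

\bibitem{XuZhu} J.~Xu and Y.~Zhu, Uniform convergent multigrid methods for elliptic problems with strongly discontinuous coefficients, \emph{Math. Models Methods Appl. Sci.} 18 (2008), 77--105.

\bibitem{XuZik} J.~Xu and L.~Zikatanov, The method of alternating projections and the method of subspace corrections in Hilbert space, \emph{J. Amer. Math. Soc.} 15 (2002), 573--597.

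\bibitem{Ys} H.~Yserentant, On the multi-level splitting of finite element spaces, \emph{Numer. Math.} 49 (1986), 379--412.

\end{thebibliography}

\end{document}
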